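\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{argument}{Argument}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PGS}{\mathrm{PGS}_m}
\newcommand{\PGSR}{\mathrm{PGSR}_m}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bs}{\bar\sigma}

\title{Greedy Screening Is Sample Optimal\\ with Any Number of Good Alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shortlisting $m$ out of $k$ alternatives from noisy evaluations is affordable at scale only if the evaluation budget grows linearly in $k$. Li, Fan, and Hong proved that the explore-first top-$m$ greedy (EFG-$m$) algorithm achieves this as $k\to\infty$, provided that evaluations are normal and that both $m$ and the number of good alternatives stay bounded. We remove the two boundedness conditions and the limit, without changing the algorithm. For every $k>m$, all means, all variances at most $\bs^2$, and every tolerance $\delta\le\bs$, EFG-$m$ selects and ranks a good subset with probability at least $1-\alpha$ from $O(k\bs^2\delta^{-2}\log(2m/\alpha))$ normal evaluations. For $k\ge2m$ and $\alpha\le1/4$, no algorithm can save more than a universal factor. The analysis also covers the wider variant EFG-$M$, whose sample optimality was left open. Finally, sample optimality and consistency with any number of good alternatives extend to heavy-tailed evaluations with regular densities. Some regularity is necessary: under a variance bound alone, EFG-$m$ is not sample optimal.
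\end{abstract}

\section{Introduction}

Many decisions begin with a shortlist. A firm has thousands of product designs and can take only a few of them to a market test. It may score the designs by simulation or by querying a large language model (LLM), but each score is noisy and has a price. The queries must therefore be divided among the designs with care.

Li, Fan, and Hong (2024) proposed a very simple rule for this task. Their EFG-$m$ algorithm evaluates every alternative $n_0$ times, then repeatedly evaluates the $m$ alternatives with the largest sample means, and returns the leaders when the budget runs out. Their main theorem shows that a budget linear in the number $k$ of alternatives keeps the probability of a good shortlist away from zero as $k\to\infty$. It assumes that the number of good alternatives stays bounded.

That assumption fails in natural problems. If designs are drawn at random from a population with bounded means, or obtained by refining a grid, a positive fraction of them is typically good. One might expect more good alternatives only to help. However, the existing proof works by showing that the algorithm settles on a fixed set of leaders before the budget runs out. With many good alternatives it need not settle in time. Its leaders keep changing, and inferior alternatives keep entering the lead. \emph{Can the leaders at the final round still be trusted?}

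\subsection{Our Contributions}

We show that they can. Theorem~\ref{thm:main} gives, for every finite $k$ and all means, the lower bound of Li et al.\ (2024, Theorem~1) up to an error term that does not depend on $k$. Sample optimality follows with no condition on the good alternatives. Theorem~\ref{thm:cons} turns the bound into a finite-sample guarantee whose budget has the optimal order in all problem parameters. Here $m$ may grow with $k$. Theorem~\ref{thm:rank} adds the ranking of the selected subset and extends the guarantee to EFG-$M$, which evaluates $M\ge m$ leaders per round. Li et al.\ (2024, Section~6.1) recommend this variant but leave its sample optimality unproved.

The proof rests on an observation about the alternatives that are \emph{not} in the lead. One that was dropped after $n$ evaluations lies within a distance of order $\bs/n$ of the selection threshold. After $T$ rounds, whenever a place in the lead is open, the dropped alternatives have received at least $T$ evaluations in total. They are therefore spaced at distances of order at most $\bs/T$, and a given overestimated alternative is unlikely to be next in line at round $T$. This controls the winner's curse at a prescribed round, rather than on average over rounds.

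We also address the question, raised by Li et al.\ (2024), of removing normality. Theorem~\ref{thm:nonnormal} allows any number of good alternatives for a class of densities that includes their log-normal and Pareto examples. It allows arbitrary distributions with bounded variances when the good alternatives are fixed. Proposition~\ref{prop:limits} shows that normality and boundedness cannot both be dropped outright, and that an error term in Theorem~\ref{thm:main} is unavoidable.

\subsection{Literature Review}

The closest work is Li et al.\ (2024) and its predecessor for $m=1$, Li et al.\ (2025a). We use their boundary-crossing times and minimum running averages. Both papers bound the number of good alternatives. The latter lists this as a limitation and reports that, in experiments, the success probability does not approach one when the number is proportional to $k$. Li et al.\ (2025b) prove sample optimality of upper confidence bound algorithms under a variance bound alone. They take $m=1$, select the most frequently sampled alternative, and impose conditions on the mean gaps. Bayati et al.\ (2020) study the cumulative regret of greedy sampling with many arms, which does not control the choice at a given round.

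The order $k\delta^{-2}\log(m/\alpha)$ is not itself new. For bounded observations it is attained by the elimination algorithms of Even-Dar et al.\ (2006) for $m=1$ and Kalyanakrishnan and Stone (2010) for general $m$. Kalyanakrishnan et al.\ (2012) proved the matching lower bound, and we adapt their construction to normal observations. What is new here is that the greedy algorithm attains this order on all instances.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:analysis} develops the tools. Sections~\ref{sec:prop}, \ref{sec:rank}, and~\ref{sec:nonnormal} treat screening, ranking, and non-normal evaluations. Section~\ref{sec:end} concludes. Proofs not given in the text are in the e-companion.

\section{Problem Statement}\label{sec:problem}

There are $k$ alternatives with means $\mu_1\ge\dots\ge\mu_k$; the algorithm does not know this order. The evaluations $X_{i1},X_{i2},\dots$ of alternative $i$ are i.i.d., and different alternatives are independent. Throughout, the variances satisfy $0<\sigma_i^2\le\bs^2$. We write $\bar X_i(n)$ for the average of the first $n$ evaluations of $i$.

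Given $1\le m<k$ and $\delta>0$, the good alternatives are $\cG=\{i:\mu_i\ge\mu_m-\delta\}$. An algorithm returns a set $\mathcal S$ of size $m$, and its probability of good screening is $\PGS=\Pr\{\mathcal S\subseteq\cG\}$. Sections~\ref{sec:prop} and~\ref{sec:rank} use the following assumption.

\begin{assumption}\label{as:normal}
The evaluations of every alternative are normally distributed.
\end{assumption}

Consider a sequence of instances, one for each $k$, with $m$, $\delta$, and $\bs$ fixed. As in Li et al.\ (2024), an algorithm is \emph{sample optimal} if $\liminf_{k\to\infty}\PGS>0$ under a budget $B=ck$ for some constant $c$. It is \emph{consistent} if this limit inferior can be brought arbitrarily close to one by the choice of $c$. We allow the means to depend on $k$ in any way.

\section{The Algorithm and Its Performance Analysis}\label{sec:analysis}

\subsection{Top-$M$ Greedy Selection}

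Fix integers $m\le M<k$ and $n_0\ge1$, and a budget $B=(n_0+n_g)k$ with $n_g>0$. Let $T=\lceil n_gk/M\rceil$; as in Li et al.\ (2024), the last round is completed. The EFG-$M$ algorithm proceeds as follows, and EFG-$m$ is the case $M=m$.
\begin{enumerate}
\item Evaluate every alternative $n_0$ times, and set $n_i(0)=n_0$.
\item In round $t=0,\dots,T-1$, let $S(t)$ be the set of the $M$ alternatives with the largest \emph{values} $\bar X_i(n_i(t))$. Evaluate each of them once, so that $n_i(t+1)=n_i(t)+\one\{i\in S(t)\}$.
\item Return the $m$ alternatives with the largest values $\bar X_i(n_i(T))$, in decreasing order of value.
\end{enumerate}
For the analysis we let the rounds continue forever, and we say that $i$ is \emph{selected} at round $t$ if $i\in S(t)$. The \emph{threshold} $\theta(t)$ is the $(M+1)$th largest value at round $t$. Define
\[
N_i(x)=\inf\{n\ge n_0:\bar X_i(n)\le x\},\qquad W_i(x)=N_i(x)-n_0,\qquad Y_i(n)=\min_{n_0\le l\le n}\bar X_i(l),
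\]
with $Y_i(n_0-1)=\infty$. Let $\bar X_i^*=\inf_{n\ge n_0}\bar X_i(n)$, and let $\bar X^*_{(m)}$ be the $m$th largest of the $\bar X_i^*$, $i\in\cG$.

\subsection{Records and the Passage Time of a Level}

In the rest of this section, each alternative $j$ has a density $f_j$ and a distribution function $F_j$, so ties have probability zero.

Call $n\ge n_0$ a \emph{record} of $i$ if $\bar X_i(n)<Y_i(n-1)$. Its \emph{duration} is $\ell_i(n)=\inf\{s\ge1:\bar X_i(n+s)<\bar X_i(n)\}$. If the record has value $y$, the duration is the first time that the random walk with steps $X_{i,n+l}-y$, $l\ge1$, becomes negative. Given $y$, it is thus independent of the earlier evaluations and of the other alternatives, and it is stochastically decreasing in $y$.

For a level $x$, let $\tau(x)$ be the first round at which fewer than $M$ values exceed $x$. If $\tau(x)<\infty$, let $I(x)$ be the set of alternatives whose value at that round is at most $x$. The \emph{list} of $j$ at level $x$ is the sequence $(\bar X_j(n))_{n_0\le n<N_j(x)}$, which has length $W_j(x)$.

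\begin{lemma}\label{lem:path}
The following hold on every sample path without ties.
\begin{enumerate}
\item[(a)] The threshold is nonincreasing. If $i\notin S(t)$, then $n_i(t)$ is a record. The set $S(t)$ also consists of the alternatives with the $M$ largest running minima $Y_i(n_i(t))$. If $i\in S(t)$ and $n_i(t)$ is a record of duration $\ell$, then $i$ is selected at rounds $t,\dots,t+\ell-1$.
\item[(b)] The lists at level $x$ determine $\tau(x)$ and $I(x)$. If $\tau(x)<\infty$, then $n_j(\tau(x))=N_j(x)$ for $j\in I(x)$, and $\sum_{j\in I(x)}W_j(x)\ge\tau(x)$.
\item[(c)] Appending one entry to a finite list increases $\tau(x)$ by $0$ or $1$.
\end{enumerate}
\end{lemma}

Replacing an index by its running minimum, as in part (a), is familiar from the theory of Gittins indices (Weber 1992).

\subsection{The Leaders at a Prescribed Round}

Fix a reference level $x_j$ for each $j$; it will lie slightly above $\mu_j$. Put $D_j=W_j(x_j)$ and
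\begin{gather*}
\cE=\Big\{\sum_jD_j\le T/4\Big\},\qquad \cE_i=\Big\{\sum_{j\ne i}D_j\le T/4\Big\},\\
\cX_i=\{x:\ W_i(x)\le T/4,\ \ 3T/4\le\tau(x)<\infty\}.
\end{gather*}
The analysis consists of two arguments, each made precise by a lemma.

\begin{argument}
The levels passed shortly before round $T$ form a narrow band. Otherwise the waiting alternatives would claim more than the $M$ available places.
\end{argument}

\begin{lemma}\label{lem:band}
Let $\lambda>0$, and let $q:\mathbb Z\to[0,1]$ vanish on the negative integers. Suppose that, for every $j$ and $y\le x_j$, we have $f_j(y)\ge\lambda F_j(y)$, and a record of $j$ with value $y$ has duration greater than $s$ with probability at least $q(s)$. Freeze the running averages of one alternative $i$ at any fixed sequence in $[-\infty,\infty)$. Then, for every integer $T'$,
\[
\E\Big[\one_{\cE_i}\int_{\cX_i}q\big(T'-\tau(x)\big)\,dx\Big]\le\frac{4M}{\lambda T}.
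\]
\end{lemma}

\begin{argument}
A persistently overestimated alternative leads at round $T$ only if one of its records falls in this band.
\end{argument}

Fix $i$ and a level $a_i\ge x_i$, and let $A_i=\{i\in S(T),\ Y_i(n_i(T))>a_i\}$. Let $\cH_{i,n}$ be the $\sigma$-field generated by the other alternatives and by $\bar X_i(n_0),\dots,\bar X_i(n-1)$. Write $p_n$ for the density of $\bar X_i(n)$ given $\cH_{i,n}$. For $x<Y_i(n-1)$, let $\tau_n(x)$ be the passage time computed from the lists of the other alternatives at level $x$ and the list $(\bar X_i(n_0),\dots,\bar X_i(n-1))$, which is empty if $n=n_0$. Finally, with $\ell$ distributed as the duration of a record of $i$ with value $a_i$, put
\[
g_n(s)=\E\big[\min\{2\ell/s,1\}\,\one\{s\le2(n+\ell)\}\big],\qquad s\ge1.
\]

\begin{lemma}\label{lem:cover}
With the sum taken over $n_0\le n\le n_0+T/4-1$,
\[
\Pr\{A_i\cap\cE\}\le\sum_n\E\Big[\one_{\cE_i}\int_{a_i<x<Y_i(n-1)}p_n(x)\,\one\{3T/4\le\tau_n(x)\le T\}\,g_n\big(T+1-\tau_n(x)\big)\,dx\Big].
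\]
\end{lemma}

For normal evaluations, both $q(s)$ and $g_n(s)$ are of order $s^{-1/2}$ over the relevant range. Matching these two weights is what avoids an extra logarithm of $\bs/\delta$ in the budget.

\section{Properties of the EFG-$m$ Algorithm}\label{sec:prop}

The two lemmas lead to our main estimate. It does not involve $k$ or the configuration of the means.

\begin{proposition}\label{prop:curse}
There is a universal constant $K$ such that the following holds for EFG-$M$ under Assumption~\ref{as:normal}. For $0<b\le1$, let
\[
\varepsilon_M(b)=K\,\frac{M^2}{n_gb^2}\,(1+n_0b^2)^2\,e^{-n_0b^2/2}.
\]
Then
\begin{align}
\Pr\{Y_i(n_i(T))>\mu_i+b\bs\ \text{ for some }i\in S(T)\}&\le\varepsilon_M(b),\label{eq:curse1}\\
\Pr\{\bar X_i(n_i(T))>\mu_i+2b\bs\ \text{ for some }i\in S(T)\}&\le\varepsilon_M(b)+Me^{1-n_0b^2}.\label{eq:curse2}
\end{align}
\end{proposition}

Underestimation is easier to control. If $R_n$ is a random walk with standard normal steps, Ville's inequality for the exponential martingale gives
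\begin{equation}\label{eq:ville}
\Pr\Big\{\sup_{n\ge0}\,(\beta R_n-\beta^2n/2)\ge u\Big\}\le e^{-u}.
\end{equation}
Taking $\beta=-d/\sigma_j$, we obtain, for $d>0$,
\begin{equation}\label{eq:under}
\Pr\{\bar X_j^*\le\mu_j-d\}\le\exp\big(-n_0d^2/(2\bs^2)\big).
\end{equation}

\subsection{Sample Optimality}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:normal} holds. Let $\delta_0\in(0,\delta)$ and $b=\min\{1,(\delta-\delta_0)/\bs\}$. For all $k>m$, all means, and all $n_0$ and $n_g$, the EFG-$m$ algorithm satisfies
\[
\PGS\ \ge\ \Pr\{\bar X^*_{(m)}\ge\mu_m-\delta_0\}-\varepsilon_m(b)\ \ge\ \big(1-e^{-n_0\delta_0^2/(2\bs^2)}\big)^m-\varepsilon_m(b).
\]
In particular, for every $n_0\ge1$, EFG-$m$ is sample optimal with any number of good alternatives.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:path}(a), every $i\in S(T)$ has $Y_i(n_i(T))\ge\bar X^*_{(m)}$. If $\bar X^*_{(m)}\ge\mu_m-\delta_0$ and the event in \eqref{eq:curse1} does not occur, every such $i$ has $\mu_i\ge\mu_m-\delta_0-b\bs\ge\mu_m-\delta$. The second inequality follows by applying \eqref{eq:under} to $j=1,\dots,m$. The last bound does not depend on $k$ and is positive for all large $n_g$.
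\end{proof}

The first term is the limiting bound of Li et al.\ (2024, Theorem~1). In their regime, their result has no error term and needs a smaller $n_g$. Theorem~\ref{thm:nonnormal}(b) below recovers it in that form.

\subsection{Consistency and Sample Complexity}

\begin{theorem}\label{thm:cons}
There is a universal constant $K_0$ with the following property. Suppose that Assumption~\ref{as:normal} holds, $\delta\le\bs$, and $\alpha\in(0,1)$. If
\[
n_0\ge K_0\frac{\bs^2}{\delta^2}\log\frac{2m}{\alpha}\qquad\text{and}\qquad n_g\ge\frac{\alpha\bs^2}{\delta^2},
\]
then EFG-$m$ has $\PGS\ge1-\alpha$ for all $k>m$ and all means. In particular, it is consistent.
\end{theorem}

\begin{proof}
Take $\delta_0=\delta/2$ in Theorem~\ref{thm:main}, and put $u=n_0b^2$. Since $n_gb^2\ge\alpha/4$,
\[
1-\PGS\le me^{-u/2}+4Km^2\alpha^{-1}(1+u)^2e^{-u/2}\le K'm^2\alpha^{-1}e^{-u/4}
\]
for a universal $K'$. As $e^{-u/4}\le(\alpha/(2m))^{K_0/16}$, this is at most $\alpha$ when $K_0$ is large enough.
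\end{proof}

The condition $\delta\le\bs$ can always be met by enlarging $\bs$. The next bound shows that the budget in Theorem~\ref{thm:cons} is optimal up to a universal factor when $k\ge2m$ and $\alpha\le1/4$.

\begin{proposition}\label{prop:lower}
If an algorithm uses at most $B$ evaluations and has $\PGS\ge1-\alpha$ on all normal instances with common variance $\bs^2$, then
\[
B\ge\frac{(k-m)\bs^2}{2\delta^2}\Big[(1-\alpha)\log\frac m\alpha-\log2\Big].
\]
\end{proposition}

\section{Ranking within the Selected Subset}\label{sec:rank}

Following Li et al.\ (2024), call the returned order \emph{good} if $i$ precedes $j$ whenever $i,j\in\mathcal S$ and $\mu_i-\mu_j\ge\delta$. Let $\PGSR$ be the probability that $\mathcal S\subseteq\cG$ and the order is good. In their regime the final leaders receive an unbounded number of evaluations, so ranking them is easy. In ours a final leader may have only $n_0$ evaluations, and we use \eqref{eq:curse2} instead.

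\begin{theorem}\label{thm:rank}
There is a universal constant $K_1$ with the following property. Suppose that Assumption~\ref{as:normal} holds, $\delta\le\bs$, and $\alpha\in(0,1)$. If
\[
n_0\ge K_1\frac{\bs^2}{\delta^2}\log\frac{2M}{\alpha}\qquad\text{and}\qquad n_g\ge\frac{\alpha\bs^2}{\delta^2},
\]
then EFG-$M$ has $\PGSR\ge1-\alpha$ for all $m\le M<k$ and all means. In particular, for each fixed $M\ge m$, EFG-$M$ is sample optimal and consistent for both $\PGS$ and $\PGSR$.
\end{theorem}

\begin{proof}
Let $b=\delta/(3\bs)$ and $\hat\mu_i=\bar X_i(n_i(T))$. By \eqref{eq:curse2} and \eqref{eq:under}, we have $\hat\mu_i\le\mu_i+2\delta/3$ for all $i\in S(T)$ and $\hat\mu_j>\mu_j-\delta/3$ for all $j\le m$, except with probability at most
\[
\varepsilon_M(b)+Me^{1-n_0b^2}+me^{-n_0b^2/2}.
\]
As in Theorem~\ref{thm:cons}, this is at most $\alpha$ for large $K_1$. Outside the exceptional event, each $i\in\mathcal S\subseteq S(T)$ has $\hat\mu_i\ge\min_{j\le m}\hat\mu_j>\mu_m-\delta/3$, so $\mu_i>\mu_m-\delta$. Moreover, $\hat\mu_i>\mu_i-\delta/3$, whether $i\le m$ or $i>m$. If $i,j\in\mathcal S$ and $\mu_i-\mu_j\ge\delta$, then $\hat\mu_i>\mu_j+2\delta/3\ge\hat\mu_j$.
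\end{proof}

\section{Non-Normal Evaluations}\label{sec:nonnormal}

Section~\ref{sec:analysis} did not use normality. This suggests the following replacement for Assumption~\ref{as:normal}.

\begin{assumption}\label{as:density}
There are constants $\gamma>2$ and $\rho,\lambda,\Lambda>0$ such that every alternative satisfies $\E|X_{i1}-\mu_i|^\gamma\le\rho$ and has a density $f_i\le\Lambda$ with $f_i(y)\ge\lambda F_i(y)$ for $y\le\mu_i+\delta/2$.
\end{assumption}

Arbitrary shifts of a fixed log-normal law, or of a fixed Pareto law with shape parameter above $2$, satisfy this assumption. In both cases $f/F$ is positive and decreasing on the interior of the support.

\begin{theorem}\label{thm:nonnormal}
Consider the EFG-$m$ algorithm.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:density}, there is a constant $c=c(n_0,\delta,\gamma,\rho,\lambda,\Lambda)$ such that, for all $k>m$ and all means,
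\[
\PGS\ge1-\frac{4m\bs^2}{n_0\delta^2}-\frac{c\,m^2}{n_g}.
\]
Thus EFG-$m$ is sample optimal and consistent with any number of good alternatives.
\item[(b)] Assume only the variance bound, and break ties arbitrarily. Suppose that $\cG$ and the laws of its members do not change with $k$. For $\delta_0\in(0,\delta)$, the number $\bar w=\limsup_kk^{-1}\sum_{i\notin\cG}\E W_i(\mu_m-\delta_0)$ is finite. If $n_g>m\bar w$, then
\[
\liminf_{k\to\infty}\PGSR\ge\Pr\{\bar X^*_{(m)}>\mu_m-\delta_0\}>0.
\]
\end{enumerate}
\end{theorem}

Part (b) follows the approach of Li et al.\ (2024); see Li et al.\ (2025b) for a related result when $m=1$. To compare, let $w(z)=\E W_i(z)$ for standard normal evaluations. Under normality, $\bar w\le w((\delta-\delta_0)/\bs)$. Letting $\delta_0$ increase to the solution of $n_g=m\,w((\delta-\delta_0)/\bs)$ gives exactly the bound in their Theorems~1 and~3.

\begin{proposition}\label{prop:limits}
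Fix $m$, $\delta$, and $\bs$, and consider the EFG-$m$ algorithm.
\begin{enumerate}
\item[(a)] There is a sequence of instances, in which every alternative is normal or two-valued, such that $\liminf_k\PGS=0$ for every $n_0$ and $n_g$.
\item[(b)] There is a sequence of normal instances with the following property. For every $n_0$ and $\delta_0>0$ we have $\Pr\{\bar X^*_{(m)}\ge\mu_m-\delta_0\}\to1$, yet $\liminf_k\PGS<1$ for a dense set of values of $n_g$.
\end{enumerate}
\end{proposition}

\section{Concluding Remarks}\label{sec:end}

Greedy screening does not need to settle in order to be accurate. With normal evaluations, its leaders at any prescribed, sufficiently late round form a good and well-ordered subset with high probability, at a budget of the optimal order.

Three questions remain. First, our universal constants are large, and we have not tried to optimize them. Second, we do not know whether the budget condition $n_g>m\,w(\delta/\bs)$ of Li et al.\ (2024) already gives a positive limiting $\PGS$ for all normal instances. Third, under Assumption~\ref{as:density} we prove neither a ranking guarantee nor optimality of the budget in $m$ and $\alpha$.

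\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Bayati M, Hamidi N, Johari R, Khosravi K (2020) The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. arXiv:2002.10121.

Burkholder DL (1973) Distribution function inequalities for martingales. \emph{Ann. Probab.} 1:19--42.

Even-Dar E, Mannor S, Mansour Y (2006) Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{J. Machine Learn. Res.} 7:1079--1105.

Feller W (1971) \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. (Wiley).

Kalyanakrishnan S, Stone P (2010) Efficient selection of multiple bandit arms: Theory and practice. \emph{Proc. 27th ICML}.

Kalyanakrishnan S, Tewari A, Auer P, Stone P (2012) PAC subset selection in stochastic multi-armed bandits. \emph{Proc. 29th ICML}, 655--662.

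Kaufmann E, Capp\'e O, Garivier A (2016) On the complexity of best-arm identification in multi-armed bandit models. \emph{J. Machine Learn. Res.} 17(1):1--42.

Li Z, Fan W, Hong LJ (2024) Efficient budget allocation for large-scale LLM-enabled virtual screening. arXiv:2408.09537.

Li Z, Fan W, Hong LJ (2025a) The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. \emph{Management Sci.} 71:1238--1259.

Li Z, Fan W, Hong LJ (2025b) UCB for large-scale pure exploration: Beyond sub-Gaussianity. arXiv:2511.22273.

Pr\'ekopa A (1973) On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34:335--343.

Weber R (1992) On the Gittins index for multiarmed bandits. \emph{Ann. Appl. Probab.} 2:1024--1033.
\par\endgroup

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
\begin{center}\Large\bf E-Companion\end{center}

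\section{Technical Supplements for Section~\ref{sec:analysis}}

\subsection{Proof of Lemma~\ref{lem:path}}

(a) The $k-M$ alternatives outside $S(t)$ keep their values, which are at most $\theta(t)$. Hence $\theta(t+1)\le\theta(t)$. Each earlier average $\bar X_i(l)$, $n_0\le l<n_i(t)$, was the value of $i$ at a round $t'<t$ at which $i$ was selected. It therefore exceeds $\theta(t')\ge\theta(t)$. So $n_i(t)$ is a record if $i\notin S(t)$, and $Y_i(n_i(t))>\theta(t)$ if and only if $i\in S(t)$. A selected alternative thus remains selected as long as its running minimum is unchanged.

(b) Before round $\tau(x)$, only alternatives with values above $x$ are evaluated. The algorithm therefore reads the lists, always using the $M$ largest current entries, until fewer than $M$ lists are unexhausted. The exhausted lists are those of $I(x)$. Of the $M\tau(x)$ evaluations made, each of the at most $M-1$ other alternatives received at most $\tau(x)$.

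(c) Record the state as the vector of the numbers of entries used from the original lists. Let $\Gamma$ advance the $M$ unexhausted original lists with the largest running minima, or all of them if fewer remain. The map $\Gamma$ is monotone. Indeed, suppose that $u\le u'$, $u_j=u'_j$, and $j$ is advanced from $u$. Under $u'$ every competitor is exhausted or has a running minimum no larger than under $u$, so $j$ is advanced from $u'$ too.

By (a), the original run is $u(t)=\Gamma^t(0)$ up to its passage time $\tau$; use this formula for all $t$. Let $u'(t)$ and $\tau'$ refer to the run with the appended entry. Up to round $\tau$, the runs agree until that entry is used.

Suppose that it is not used before round $\tau$. Then $\tau'\ge\tau$. If $\tau'>\tau$, exactly $M$ lists are unexhausted at round $\tau$, and one of them has only the appended entry left. So $\tau'=\tau+1$.

Suppose instead that it is used in round $t_0<\tau$. Then $u(t_0)\le u'(t_0+1)\le u(t_0+1)$, and afterwards both runs follow $\Gamma$. Thus $u(t-1)\le u'(t)\le u(t)$ for $t>t_0$, which gives $\tau\le\tau'\le\tau+1$. \qed

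\medskip
Ties within the frozen sequence of Lemma~\ref{lem:band} do not affect part (b), or the claims of part (a) about the other alternatives. These are the only claims used in the next proof.

\subsection{Proof of Lemma~\ref{lem:band}}

Consider pairs $(j,n)$ with $j\ne i$ and $n>n_0$. Call a pair \emph{marked} if $\cE_i$ occurs and $n$ is a record of $j$ whose value $y$ satisfies
\[
y\le x_j,\qquad y\in\cX_i,\qquad j\in I(y),\qquad \tau(y)\le T'<\tau(y)+\ell_j(n).
\]
For such a pair $N_j(y)=n$, so at round $\tau(y)$ the value of $j$ is $y$. Fewer than $M$ values exceed $y$, and so $j$ is selected. By Lemma~\ref{lem:path}(a), $j\in S(T')$, and $n$ is its latest record at round $T'$. Hence at most $M$ pairs are marked.

Fix $(j,n)$, and let
\[
G_j(x)=\one_{\cE_i}\,\one\{x\le x_j,\ x\in\cX_i,\ j\in I(x)\}\,q(T'-\tau(x)).
\]
On the event $\{N_j(x)=n\}=\{\bar X_j(n)\le x<Y_j(n-1)\}$, all lists at level $x$ are determined by $\cH_{j,n}$. If also $x\le x_j$, then so is $D_j=\min\{D_j,n-n_0\}$. On this event $G_j(x)$ therefore equals an $\cH_{j,n}$-measurable function $\tilde G(x)$, which we set to zero for $x\ge Y_j(n-1)$ and for $x>x_j$. Averaging over the duration gives $\Pr\{(j,n)\text{ is marked}\}\ge\E\tilde G(\bar X_j(n))$.

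Given $\cH_{j,n}$, the distribution function and density of $\bar X_j(n)$ at $x$ are $F_j(\xi)$ and $nf_j(\xi)$, where $\xi=nx-(n-1)\bar X_j(n-1)$. If $\tilde G(x)>0$, then $\xi<x\le x_j$, so $f_j(\xi)\ge\lambda F_j(\xi)$. Consequently,
\[
\E\tilde G(\bar X_j(n))\ge\lambda n\,\E\int\tilde G(x)\one\{\bar X_j(n)\le x\}\,dx\ge\lambda\,\E\int G_j(x)W_j(x)\one\{N_j(x)=n\}\,dx.
\]
Summing over all pairs yields
\[
M\ge\lambda\,\E\Big[\one_{\cE_i}\int_{\cX_i}q(T'-\tau(x))\sum_{j\in I(x)\setminus\{i\}:\ x\le x_j}W_j(x)\,dx\Big].
\]
If $x>x_j$, then $W_j(x)\le D_j$. By Lemma~\ref{lem:path}(b), on $\cE_i$ and for $x\in\cX_i$, the inner sum is at least $\tau(x)-W_i(x)-\sum_{j\ne i}D_j\ge T/4$. \qed

\subsection{Proof of Lemma~\ref{lem:cover}}

Suppose that $A_i\cap\cE$ occurs. Then $n_i(T)-n_0\le D_i-1\le T/4-1$. Let $t_1,\dots,T$ be the maximal run of consecutive rounds ending at $T$ at which $i$ is selected. Its length $u=T+1-t_1$ is at most $T/4$, so $t_1>3T/4$. Since $i\notin S(t_1-1)$, the sample size $n_i(t_1)$ is a record. Let $n_i(t_1)=\nu_1<\dots<\nu_h\le n_i(T)$ be the records of $i$ in this range, with values $v_p>a_i$ and durations $\ell_p$.

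At each round $t<t_1$, there are $M$ values above $\theta(t)\ge\theta(t_1-1)\ge v_1\ge v_p$. At the round at which $i$ is selected with value $v_p$, fewer than $M$ values exceed $v_p$. Hence $t_1\le\tau(v_p)\le T$, and $s_p=T+1-\tau(v_p)$ lies in $[1,u]$.

The records divide the run into consecutive blocks, and block $p$ has length at most $\ell_p$. Keep those blocks at whose end at least $u/2$ rounds of the run have elapsed. They have total length at least $u/2$, and each satisfies $s_p\le u\le2(\nu_p+\ell_p)$. Therefore
\[
\sum_{p=1}^h\min\{2\ell_p/s_p,1\}\,\one\{s_p\le2(\nu_p+\ell_p)\}\ge1.
\]
Also $\tau(v_p)=\tau_{\nu_p}(v_p)$, because $N_i(v_p)=\nu_p$. Extend the sum to all records $n\le n_0+T/4-1$ whose value $x$ satisfies $x>a_i$ and $3T/4\le\tau_n(x)\le T$, and multiply it by $\one_{\cE_i}$. The result bounds $\one_{A_i\cap\cE}$ on every sample path. Given $\cH_{i,n}$ and $\bar X_i(n)=x>a_i$, the duration is stochastically at most $\ell$, and the summand is nondecreasing in the duration. Taking expectations first over the duration and then over $\bar X_i(n)$ proves the lemma. \qed

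\section{Technical Supplements for Section~\ref{sec:prop}}

\subsection{A Lemma on Normal Random Walks}

Let $R_l$ be a random walk with standard normal steps. For $s\ge0$, let $C_z=\{R_l\ge zl\text{ for }1\le l\le s\}$ and $q_z(s)=\Pr\{C_z\}$. Put $q_z(s)=0$ for $s<0$. For $s\ge0$, a record of $j$ with value $\mu_j+z\sigma_j$ has duration greater than $s$ with probability $q_z(s)$.

\begin{lemma}\label{lem:walk}
For $z\ge0$ and $s\ge0$,
\begin{equation}\label{eq:q}
\frac{e^{-z\sqrt{2s}}}{2\sqrt{s+1}}\le e^{z^2s/2}q_z(s)\le\frac1{\sqrt{s+1}}.
\end{equation}
For all real $z$, $s\ge1$, and $r\ge0$,
\begin{equation}\label{eq:tail}
\Pr\{R_s>z^+s+r\sqrt s\mid C_z\}\le e^{1-r^2/4}.
\end{equation}
\end{lemma}

\begin{proof}
The case $s=0$ is trivial, so let $s\ge1$. We use two classical facts about symmetric continuous walks with unit variance (Feller 1971, Chapters XII and XVIII). First, $q_0(s)=\binom{2s}{s}4^{-s}$, which lies between $1/(2\sqrt s)$ and $1/\sqrt{s+1}$. Second, if $\ell$ is the first time that the walk is negative, then $\E[-R_\ell]=1/\sqrt2$. Optional stopping gives $\E[R_s;C_0]=\E[-R_\ell;\ell\le s]\le1/\sqrt2$. Hence $\E[R_s\mid C_0]\le\sqrt{2s}$.

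Let $h(z)=\log q_z(s)$. A change of drift gives $e^{z^2s/2}q_z(s)=\E[e^{-zR_s};C_0]$. This proves the upper bound in \eqref{eq:q}. It also shows that $h(z)+z^2s/2$ is smooth and convex, with $h'(0)\ge-\sqrt{2s}$. The lower bound follows.

Marginals of log-concave functions are log-concave (Pr\'ekopa 1973), and the constraints defining $C_z$ are jointly linear in $z$ and the steps. So $h$ is concave. Using concavity for $z\le0$ and the convexity above for $z\ge0$, we get $-h'(z)\le z^+s+\sqrt{2s}$. For $a\ge0$, it follows that
\[
\E[e^{aR_s}\mid C_z]=e^{a^2s/2+h(z-a)-h(z)}\le e^{a^2s/2+a(z^+s+\sqrt{2s})}.
\]
By the Chernoff bound, the probability in \eqref{eq:tail} is at most $\exp(-((r-\sqrt2)^+)^2/2)\le e^{1-r^2/4}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:curse}}

Take $x_j=\mu_j+b\sigma_j$ and $a_j=\mu_j+b\bs$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The ratio $\phi/\Phi$ is decreasing, and $\phi(1)/\Phi(1)>1/4$. So Lemma~\ref{lem:band} applies with $\lambda=1/(4\bs)$ and $q=q_b$. Also $\E D_j\le\sum_{n\ge n_0}e^{-nb^2/2}\le3b^{-2}e^{-n_0b^2/2}$, so Markov's inequality gives
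\begin{equation}\label{eq:Ec}
\Pr\{\cE^c\}\le\frac{12k}{Tb^2}e^{-n_0b^2/2}.
\end{equation}
Fix $i$, and let $\beta=b\bs/\sigma_i\ge b$. Steps 1--4 bound $\Pr\{A_i\cap\cE\}$ through Lemma~\ref{lem:cover}.

\medskip\noindent\emph{Step 1: the weight.} For real $n\ge0$, let $\psi_n(s)=s^{-1/2}\exp(-b^2(s-4n)^+/8)$ for $s\ge1$, and $\psi_n(s)=0$ for $s\le0$. This function is nondecreasing in $n$, and $\psi_n(s)\le2\psi_n(s+1)$ for $s\ge1$. By \eqref{eq:q},
\begin{align*}
g_n(s)&\le\frac2s\sum_{l=0}^{s-1}q_\beta(l)\le4s^{-1/2}&&\text{if }s\le4n,\\
g_n(s)&\le\Pr\{\ell>s/4\}\le q_b(\lfloor s/4\rfloor)\le2s^{-1/2}e^{-b^2(s-4)/8}&&\text{if }s>4n.
\end{align*}
Thus $g_n\le4\psi_n$ for $n\ge n_0$.

\medskip\noindent\emph{Step 2: from a density to a probability.} Let $a_i<x<Y_i(n-1)$ and $z=(x-\mu_i)/\sigma_i>\beta$. Given $\cH_{i,n}$, the variable $U=n(\bar X_i(n)-x)/\sigma_i$ is normal. It has variance $1$ and mean at least $-z$ if $n>n_0$, and variance $n_0$ and mean $-n_0z$ if $n=n_0$. In both cases its density $\pi$ satisfies $\pi(u)\ge\pi(0)e^{-uz-1/2}$ on $[0,1]$. Hence
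\[
\Pr\{0<U\le1\mid\cH_{i,n}\}\ge\frac{\pi(0)e^{-1/2}}{1+z}.
\]
If $0<U\le1$ and $X_{i,n+1}\le\mu_i-\sigma_i$, then $N_i(x)=n+1$. Since $p_n(x)=n\pi(0)/\sigma_i$ and $e^{1/2}/\Phi(-1)<11$,
\begin{equation}\label{eq:surgery}
p_n(x)\le\frac{11\,n(1+z)}{\sigma_i}\Pr\{N_i(x)=n+1\mid\cH_{i,n}\}.
\end{equation}

\medskip\noindent\emph{Step 3: return to the actual passage time.} Insert \eqref{eq:surgery} into Lemma~\ref{lem:cover}. All other factors there are $\cH_{i,n}$-measurable, so the conditional probability may be replaced by $\one\{N_i(x)=n+1\}$. Suppose that $N_i(x)=n+1$, $x>a_i$, $n\le n_0+T/4-1$, and $3T/4\le\tau_n(x)\le T$. By Lemma~\ref{lem:path}(c), $\tau(x)-\tau_n(x)\in\{0,1\}$. So $x\in\cX_i$, and
\[
g_n(T+1-\tau_n(x))\le8\psi_n(T+2-\tau(x)).
\]
Let $R_l=l(\bar X_i(l)-\mu_i)/\sigma_i$, $R_0=0$, and $V=\sup_{l\ge0}(\beta R_l-\beta^2l/2)$. Since $R_n>nz>n\beta$, we have $V\ge\beta nz/2$. Using $\beta\sigma_i=b\bs$ and $1+1/z\le2/b$, we obtain
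\[
V\ge\frac{n_0b^2}2,\qquad n\le\frac{2V}{b^2},\qquad\frac{n(1+z)}{\sigma_i}\le\frac{4V}{b^2\bs}.
\]
For fixed $x$, the events $\{N_i(x)=n+1\}$ are disjoint. Summing over $n$ therefore gives
\begin{equation}\label{eq:step3}
\Pr\{A_i\cap\cE\}\le\frac{352}{b^2\bs}\,\E\Big[V\one\{V\ge n_0b^2/2\}\,\one_{\cE_i}\int_{\cX_i}\psi_{2V/b^2}\big(T+2-\tau(x)\big)\,dx\Big].
\end{equation}

\medskip\noindent\emph{Step 4: the band is narrow.} Let $L=\lceil b^{-2}\rceil$. For integers $0\le s<L$, \eqref{eq:q} gives $(s+1)^{-1/2}\le2e^2q_b(s)$. Any integer $s'\ge1$ can be written as $s'=rL+s+1$ with $r\ge0$ and such an $s$, and then $b^2s'\ge r$. Hence
\[
\psi_{2V/b^2}(s')\le2e^2\sum_{r\ge0}e^{-(r-8V)^+/8}\,q_b(s'-1-rL),\qquad\sum_{r\ge0}e^{-(r-8V)^+/8}\le8V+10.
\]
Condition on all evaluations of $i$, which fixes $V$. Apply Lemma~\ref{lem:band} with $T'=T+1-rL$ for each $r$. The conditional expectation of $\one_{\cE_i}$ times the integral in \eqref{eq:step3} is then at most $32e^2(8V+10)M\bs/T$. By \eqref{eq:ville}, $V$ is stochastically at most a standard exponential variable. For universal constants $K_2$ and $K_3$, therefore,
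\[
\Pr\{A_i\cap\cE\}\le\frac{K_2M}{Tb^2}\int_{n_0b^2/2}^\infty v(1+v)e^{-v}\,dv\le\frac{K_3M}{Tb^2}(1+n_0b^2)^2e^{-n_0b^2/2}.
\]
Sum over $i$, add \eqref{eq:Ec}, and use $k/T\le M/n_g$. This proves \eqref{eq:curse1}.

\medskip\noindent\emph{Step 5: the current value.} Let $J_{it}$ be the event that $i\in S(t)$ and $n_i(t)$ is a record. By Lemma~\ref{lem:path}(a), the members of $S(T)$ correspond one-to-one, through their latest records, to the pairs $(i,t)$ with $t\le T$ for which $J_{it}$ occurs and the duration exceeds $T-t$. With $z_{it}=(\bar X_i(n_i(t))-\mu_i)/\sigma_i$, this gives
\begin{equation}\label{eq:count}
\sum_i\sum_{t=0}^T\E\big[\one_{J_{it}}\,q_{z_{it}}(T-t)\big]=M.
\end{equation}
Consider a pair that corresponds to some $i\in S(T)$ with $Y_i(n_i(T))\le\mu_i+b\bs$ and $\bar X_i(n_i(T))>\mu_i+2b\bs$. Write $n=n_i(t)$, $s=T-t\ge1$, $z=z_{it}$, and $\beta=b\bs/\sigma_i\ge z^+$. Let $R_s$ now be the sum of the standardized evaluations $n+1,\dots,n+s$ of $i$. Then $nz+R_s>2\beta(n+s)$, so
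\[
R_s-z^+s>\beta(n+s)\ge2b\sqrt{n_0s}.
\]
By \eqref{eq:tail}, given the history up to round $t$, the pair has these properties with probability at most $\one_{J_{it}}q_{z_{it}}(T-t)e^{1-n_0b^2}$. By \eqref{eq:count}, the expected number of such pairs is at most $Me^{1-n_0b^2}$. Together with \eqref{eq:curse1}, this proves \eqref{eq:curse2}. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

We use the instances of Kalyanakrishnan et al.\ (2012), with labels no longer sorted by mean. Fix $\Delta>\delta$. For $H\subseteq\{1,\dots,k-1\}$, let $P_H$ give mean $2\Delta$ to the members of $H$, mean $\Delta$ to alternative $k$, and mean $0$ to the rest. For $|H|=m-1$, let $O_H=\{\mathcal S=H\cup\{k\}\}$. Then $P_H(O_H)\ge1-\alpha$. For $|H'|=m$, the events $O_{H'\setminus\{j\}}$, $j\in H'$, are disjoint errors under $P_{H'}$.

Choose a pair $(H,j)$ uniformly, with $|H|=m-1$ and $j\notin H\cup\{k\}$. On average, $P_{H\cup\{j\}}(O_H)$ is at most $\alpha/m$, and the expected number $\E_H[n_j]$ of evaluations of $j$ is at most $B/(k-m)$. The standard change-of-measure inequality (Kaufmann et al.\ 2016, Lemma~1) gives
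\[
\frac{2\Delta^2}{\bs^2}\E_H[n_j]\ge\mathrm{kl}\big(P_H(O_H),P_{H\cup\{j\}}(O_H)\big)\ge(1-\alpha)\log\frac1{P_{H\cup\{j\}}(O_H)}-\log2,
\]
where $\mathrm{kl}$ is the binary relative entropy. Average over $(H,j)$, apply Jensen's inequality, and let $\Delta\downarrow\delta$. \qed

\section{Technical Supplements for Section~\ref{sec:nonnormal}}

\subsection{Proof of Theorem~\ref{thm:nonnormal}}

\begin{lemma}\label{lem:moment}
If $\E|X_{i1}-\mu_i|^\gamma\le\rho$ with $\gamma\ge2$, and $d>0$, then $\E[N_i(\mu_i+d)^\gamma]$ is bounded by a constant that depends only on $n_0,d,\gamma,\rho$.
\end{lemma}

\begin{proof}
Let $N=\min\{N_i(\mu_i+d),r\}$ for an integer $r\ge n_0$, and let $Q_n=n(\bar X_i(n)-\mu_i)$. If $N>n_0$, then $Q_{N-1}>d(N-1)$. So $N\le n_0+d^{-1}\max_{n\le N}|Q_n|$. The Burkholder--Rosenthal inequality (Burkholder 1973), applied to the martingale $Q_{n\wedge N}$, gives
\[
\E\max_{n\le N}|Q_n|^\gamma\le K_\gamma\big(\sigma_i^\gamma\E N^{\gamma/2}+\rho\,\E N\big)\le2K_\gamma\rho\,\|N\|_\gamma^{\gamma/2},
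\]
where $K_\gamma$ depends only on $\gamma$. Thus $\|N\|_\gamma\le n_0+d^{-1}(2K_\gamma\rho)^{1/\gamma}\|N\|_\gamma^{1/2}$, which bounds $\|N\|_\gamma$ uniformly in $r$.
\end{proof}

(a) Take $x_j=a_j=\mu_j+\delta/2$ and $q(s)=\one\{s=0\}$. For each $n$ in the sum of Lemma~\ref{lem:cover}, apply Lemma~\ref{lem:band} with $i$ frozen at $(\bar X_i(n_0),\dots,\bar X_i(n-1),-\infty,-\infty,\dots)$. For every $t\ge3T/4$, conditionally on the evaluations of $i$, this gives
\[
\E\Big[\one_{\cE_i}\int_{x<Y_i(n-1)}\one\{\tau_n(x)=t\}\,dx\Big]\le\frac{4m}{\lambda T}.
\]
Moreover, $p_n\le n\Lambda$ and $\sum_{s\ge1}g_n(s)\le2\E[\ell](1+\log(1+n))$. The range of integration in Lemma~\ref{lem:cover} is empty unless $N_i(a_i)\ge n$. Hence
\[
\Pr\{A_i\cap\cE\}\le\frac{8m\Lambda\,\E[\ell]}{\lambda T}\sum_{n\ge n_0}n\big(1+\log(1+n)\big)\Pr\{N_i(a_i)\ge n\}.
\]
Lemma~\ref{lem:moment} with $n_0=1$ bounds $\E[\ell]$. The same lemma bounds $\E D_j$ and, because $\gamma>2$, the series. So $\Pr\{\cE^c\}+\sum_i\Pr\{A_i\cap\cE\}\le cmk/T\le cm^2/n_g$.

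Running averages form a reverse martingale, so Doob's inequality gives $\Pr\{\bar X_j^*<\mu_j-\delta/2\}\le4\bs^2/(n_0\delta^2)$. Apply this to $j\le m$, and conclude as in Theorem~\ref{thm:main}. Choosing first $n_0$ and then $n_g$ large gives consistency.

\medskip
(b) For $i\notin\cG$, we have $W_i(\mu_m-\delta_0)\le N_i(\mu_i+\delta-\delta_0)$. By Lemma~\ref{lem:moment}, these independent variables have uniformly bounded second moments. In particular, $\bar w<\infty$.

A nondegenerate centered random walk takes negative values infinitely often. So $\bar X_j^*<\mu_j$ almost surely, and by the strong law this infimum is attained, but only finitely often. Thus there is a finite random $n^*$, not depending on $k$, such that $\bar X_j(n)>\bar X_j^*$ and $|\bar X_j(n)-\mu_j|<\delta/2$ for all $j\in\cG$ and $n\ge n^*$.

Call $j\in\cG$ \emph{settled} at round $t$ if $n_j(t)\ge n^*$. Such a $j$ was selected earlier with value $\bar X_j^*$. The threshold is nonincreasing even with ties, so $\theta(t)\le\bar X_j^*<\bar X_j(n_j(t))$, and $j\in S(t)$. If $m$ alternatives are settled at round $T$, both the screening and the order are therefore good. Otherwise, each of the $T$ rounds evaluated an unsettled alternative. On the event $\{\bar X^*_{(m)}>\mu_m-\delta_0\}$, no alternative with value at most $\mu_m-\delta_0$ is ever selected, so this requires
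\[
T\le|\cG|\,n^*+\sum_{i\notin\cG}W_i(\mu_m-\delta_0).
\]
Since $T\ge n_gk/m$ and $n_g>m\bar w$, Chebyshev's inequality shows that the probability of this inequality tends to zero. Finally, a random walk with positive drift stays positive forever with positive probability. Hence $\Pr\{\bar X_j^*>\mu_j-\delta_0\}>0$ for each $j\le m$, and the bound is positive. \qed

\subsection{Proof of Proposition~\ref{prop:limits}}

In both constructions, $\lceil k/2\rceil$ good alternatives share one law, and the inferior ones share another. If $x$ exceeds both means, then, with or without ties,
\[
m\tau(x)\le\sum_jW_j(x)\le m\tau(x)+m\max_jW_j(x).
\]
By Lemma~\ref{lem:moment} and the law of large numbers, $m\tau(x)/k\to\kappa(x)$ in probability, where $\kappa(x)$ is the average of $\E W_j(x)$ over the two laws. The function $w$ of Section~\ref{sec:nonnormal} is continuous on $(0,\infty)$ and vanishes at infinity, by dominated convergence. It diverges at $0$ by monotone convergence, because $w(0)\ge\frac12\sum_sq_0(s)=\infty$.

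(a) Fix $p\in(0,1/3)$ with $9\delta^2p\le\bs^2$. An inferior evaluation equals $0$ with probability $p$ and $-3\delta$ otherwise, so its mean is below $-2\delta$. In an instance of \emph{type} $z>0$, the good alternatives have standard deviation $\sigma=\min\{\bs,\delta/z\}$ and are normal with mean $-z\sigma\ge-\delta$. Then $\kappa(0)=w(z)/2$. Choose the sequence of instances so that every positive rational type occurs for infinitely many $k$.

Given $n_0$ and $n_g$, let $\eta=p^{n_0}/2$. Choose a rational $z$ with $n_g-\eta<w(z)/2<n_g$, and let $k\to\infty$ along instances of that type. The following holds with probability tending to one. At round $\tau(0)<T$, there are $(\eta+o(1))k$ inferior alternatives with value $0$. Only $(n_g-\kappa(0)+o(1))k$ evaluations remain, so at least $m$ of these alternatives keep the value $0$ through round $T$. Hence no alternative with a negative value is evaluated. As inferior values are never positive, fewer than $m$ values are positive at round $T$. So $S(T)$ contains an alternative with value $0$, which almost surely is inferior.

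(b) Let the two laws be normal with variance $\bs^2$ and means $0$ and $-2\delta$. The first claim follows from \eqref{eq:under} and independence. Given $0<a<a'$, choose $x>x'>0$ with $a<\kappa(x)<\kappa(x')<a'$. With probability tending to one, a fixed positive fraction of the inferior alternatives start with values in $(x',x]$. All but at most $m$ of them are evaluated between rounds $\tau(x)$ and $\tau(x')$. So the expected number of rounds $t\in[ak/m,a'k/m]$ with $S(t)\not\subseteq\cG$ is of order $k$. If $\PGS\to1$ for every $n_g\in(a,a')$, bounded convergence would make this number $o(k)$, a contradiction. \qed

\end{document}
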